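\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Prox}{\mathrm{Prox}}

\title{The Cost of Bias in Variance Reduced Composition Optimization:\\ Sharp Batch Sizes and Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SVRG-type methods for composition optimization estimate the inner function from a snapshot and a mini-batch of size $A$, so their gradients are biased. Their strongly convex analyses take $A$ of order $\kappa^2$, where $\kappa$ is the condition number, while experiments use a handful of samples. In this paper, we ask how large the batch has to be and what the bias costs. For the method VRSC-PG of Huo, Gu, Liu and Huang, we prove that the longest epoch for which a small learning rate guarantees convergence has duration $\Theta(\max\{A,A^{5/2}/\kappa^2\})$. All durations become safe at $A=\Theta(\kappa^2)$. If the gradient is instead obtained by differentiating the sampled inner function, this threshold falls to $\Theta(\kappa^{4/3})$, and to $A=1$ for convex outer functions. We also prove that the exponent $3$ in the query complexity $O((n+\kappa^3)\log(1/\varepsilon))$ of VRSC-PG is tight. Finally, no linear-span method using the same inner estimator with a fixed batch size can improve on the exponent $5/2$ attained by Katyusha acceleration.
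\end{abstract}

\section{Introduction}
Risk-averse learning and policy evaluation lead to objectives in which one average is nested inside another \cite{wfl,wlf}. With finitely many samples, the problem takes the form
\begin{equation}\label{prob}
\min_{x\in\R^N} H(x)=\underbrace{F(G(x))}_{f(x)}+h(x),\qquad F=\frac1{n_1}\sum_{i=1}^{n_1}F_i,\quad G=\frac1{n_2}\sum_{j=1}^{n_2}G_j .
\end{equation}
Here $G_j:\R^N\to\R^M$ and $F_i:\R^M\to\R$ are smooth and possibly nonconvex, and $h$ is proper, closed and convex. A query returns one value $G_j(x)$, one Jacobian $\nabla G_j(x)$ or one gradient $\nabla F_i(y)$. We write $n=n_1+n_2$.

Substituting an unbiased estimate of $G(x)$ into $\nabla F$ produces a biased gradient. Lian, Wang and Liu \cite{lian} controlled the bias by estimating $G(x)$ from a snapshot and a mini-batch of size $A$. Huo, Gu, Liu and Huang \cite{huo} extended this approach to $h\ne0$. Their method, VRSC-PG, has query complexity $O((n+\kappa^3)\log(1/\varepsilon))$ on strongly convex problems. Xu and Xu \cite{xu} lowered the exponent to $5/2$ with momentum. All three results take $A$ of order $\kappa^2$. The experiments of \cite{huo} take $A=5$.

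Other estimators have been studied since. Zhang and Xiao obtained $O((n+n^{2/3}\kappa)\log(1/\varepsilon))$ with a SAGA-type estimator \cite{csaga}. They reached the exponent $2$ with a recursive estimator when $n_1=1$ \cite{civr}; see also \cite{nested}. For an ordinary sum of nonconvex functions, SVRG itself has exponent $2$ \cite{ay}. To our knowledge, it was not known whether the large batches and the larger exponents of the snapshot estimator are real or come from its analysis. Lower bounds that apply to all algorithms cannot decide this.

In this paper, we determine both the necessary batch size and these exponents. Table \ref{tab} summarizes the results. The starting point is a structural fact. The bias has size $A^{-1/2}$, which is the estimate used in \cite{lian,huo,xu}. However, it is the gradient of a function of size $A^{-1}$, plus a remainder of size $A^{-1}$. These three quantities have different effects. The first limits the speed of convergence. The other two decide whether the method converges at all. We prove a convergence theorem that separates them, and we construct examples showing that each effect occurs at the predicted scale.

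\begin{table}[t]
\centering
\caption{An epoch of $m$ steps with learning rate $\eta$ has duration $\tau=m\eta L$. ``Safe'' means that a small enough learning rate guarantees convergence (Section \ref{sc}). The exponent $p$ refers to query complexity $O((n+\kappa^p)\log(1/\varepsilon))$. Shared-VRSC is defined in Section \ref{shared}.}
\label{tab}
\begin{tabular}{llcc}
\toprule
Method & Quantity & Previous & This paper\\
\midrule
VRSC-PG & least $A$ safe for $\tau\asymp\kappa$ & $O(\kappa^2)$ \cite{huo} & $\Theta(\kappa)$\\
VRSC-PG & least $A$ safe for all $\tau$ & $O(\kappa^2)$ \cite{huo} & $\Theta(\kappa^2)$\\
Shared-VRSC & least $A$ safe for all $\tau$ & -- & $\Theta(\kappa^{4/3})$\\
Shared-VRSC, convex $F$ & least $A$ safe for all $\tau$ & -- & $1$\\
VRSC-PG, general problem & largest safe $\tau$ & $\Omega(\sqrt A)$ \cite{huo} & $\Theta(A)$\\
\midrule
VRSC-PG & best exponent $p$ & $\le3$ \cite{huo} & $3$\\
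Any snapshot method & best exponent $p$ & $\le5/2$ \cite{xu} & $5/2$\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools are borrowed. The $O(1/A)$ bias of plug-in function values is familiar from conditional stochastic optimization \cite{hu}, and majorization by Jensen's inequality from \cite{depierro}. Our auxiliary sequence is in the spirit of perturbed iterate analysis \cite{mania}. Cycles were constructed by interpolation for other methods in \cite{goujaud}. Our last lower bound modifies Nesterov's chain \cite{nesterov}.

\section{Preliminary}
In this section, we recall VRSC-PG and define the family of methods it belongs to. The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. A subscript that is a mini-batch denotes an average over that batch. We write $\tilde x^0\in\operatorname{dom}h$ for the initial point, and assume that $\Delta=H(\tilde x^0)-\inf H$ is finite.

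\subsection{Variance Reduced Stochastic Compositional Proximal Gradient}
Epoch $s$ of VRSC-PG computes $G(z)$, $\nabla G(z)$ and $\nabla f(z)$ at the snapshot $z=\tilde x^s$. It then sets
\begin{equation}\label{iter}
x_0=z,\qquad x_{t+1}=\Prox_{\eta h}(x_t-\eta v_t)\quad(0\le t<m),\qquad \tilde x^{s+1}=x_m ,
\end{equation}
where $\Prox_{\eta h}(x)=\arg\min_{x'}\{h(x')+\|x'-x\|^2/(2\eta)\}$. At $x=x_t$ it draws inner batches $\cA,\cB$ and an outer batch $\cI$, of sizes $A,B,b_1$. All indices are independent and uniform. The direction $v=v_t$ is given by
\begin{align}
\widehat G&=G(z)+G_\cA(x)-G_\cA(z),\label{ghat}\\
\widehat J&=\nabla G(z)+\nabla G_\cB(x)-\nabla G_\cB(z),\nonumber\\
v&=\widehat J^{\,T}\nabla F_\cI(\widehat G)-\nabla G(z)^T\nabla F_\cI(G(z))+\nabla f(z).\label{v1}
\end{align}

\subsection{Snapshot Methods}\label{class}
Let $h=0$. A \emph{snapshot method with batch size $A$} starts at $0$ and performs two kinds of operations, in any adaptive or random order.
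\begin{itemize}
\item A \emph{snapshot} at $z$ evaluates $G(z)$ and costs at least $n_2$ queries.
\item A \emph{step} at $x$ evaluates (\ref{ghat}) for any earlier snapshot $z$ and any $A$ indices. It costs at least $A$ queries.
\end{itemize}
After computing $y=G(z)$ or $y=\widehat G$, the method receives all vectors $\nabla G_j(\cdot)^T\nabla F_i(y)$ for free. Its snapshots, steps and output must lie in the span of the vectors received so far. This class contains both methods of \cite{lian} and VRSC-PG. It also contains the accelerated method of \cite{xu}, since moving a multiple of $\|x\|^2$ from $f$ to $h$ preserves spans.

\section{Compositional Proximal Gradient with a Shared Batch}\label{shared}
In this section, we describe a variant that removes one part of the bias. Regard (\ref{ghat}) as a random function of $x$, and define the surrogate
\[
f_z(x)=\E_\cA\,F\big(G(z)+G_\cA(x)-G_\cA(z)\big).
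\]
The Jacobian of $\widehat G$ is $\nabla G_\cA(x)$. VRSC-PG uses the independent estimate $\widehat J$ instead, so its mean direction need not be a gradient field. We call \emph{Shared-VRSC} the iteration (\ref{iter}) with
\begin{equation}\label{v2}
v=\nabla G_\cA(x)^T\nabla F_\cI(\widehat G)-\nabla G_\cA(z)^T\nabla F_\cI(G(z))+\nabla f(z).
\end{equation}
This is the first estimator of \cite{lian}, with its independent Jacobian sample replaced by $\cA$. Its mean is exactly $\nabla f_z(x)$, and a step costs $4A+2b_1$ queries. Setting $\cB=\cA$ in (\ref{v1}) would not have this effect, because $\widehat J$ does not depend on $\cB$ when the $G_j$ are linear.

\section{Convergence Analysis}
In this section, we analyze both methods, first for the strongly convex problem and then for the general problem. All proofs are in the appendix.

\medskip\noindent\textbf{Smoothness:} We collect the smoothness constants in a single number $L$.
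\begin{assumption}\label{a1}
Each $\nabla F_i$ is $L_F$-Lipschitz. For all $i,j,x,x',y$, we have $\|\nabla G_j(x)\|\le B_G$ and
\[
\|(\nabla G_j(x)-\nabla G_j(x'))^T\nabla F_i(y)\|\le L_0\|x-x'\|.
\]
Moreover, $B_G^2L_F+L_0\le L$.
\end{assumption}
The assumptions of \cite{huo,xu} imply this with $L_0=B_FL_G$, where $B_F$ bounds $\|\nabla F_i\|$ and $\nabla G_j$ is $L_G$-Lipschitz. Their bounds use $B_F$ only through this product. We use the form above because globally bounded gradients are incompatible with strong convexity of $f$.

\medskip\noindent\textbf{Strong convexity:} The second assumption is not used for the general problem.
\begin{assumption}\label{a2}
$H$ is $\mu$-strongly convex, with minimizer $x^*$, and $\kappa=L/\mu\ge1$.
\end{assumption}

Let $\iota_F=0$ if $F$ is convex and $\iota_F=1$ otherwise. For VRSC-PG, let $\iota_J=1$ and $b=\min\{A,B,b_1\}$. For Shared-VRSC, let $\iota_J=0$ and $b=\min\{A,b_1\}$.

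\begin{lemma}\label{bias}
Suppose Assumption \ref{a1} holds. Then $\nabla f$ and $\nabla f_z$ are $L$-Lipschitz. For fixed $x,z$, put $d=\|x-z\|$ and $\bar v=\E v$. Both methods satisfy
\begin{gather}
-\iota_F\frac{Ld^2}{2A}\le f_z(x)-f(x)\le\frac{Ld^2}{2A},\label{b1}\\
\|\bar v-\nabla f(x)\|\le\frac{Ld}{\sqrt A},\qquad
\|\bar v-\nabla f_z(x)\|\le\iota_J\frac{Ld}{A},\qquad
\E\|v-\bar v\|^2\le\frac{9L^2d^2}{b}.\label{b2}
\end{gather}
\end{lemma}

We call $\tau=m\eta L$ the \emph{duration} of an epoch, and we define
\[
\Gamma=\frac{\iota_F}{A}+\frac{\iota_J\,\tau}{A^2}+\frac{\eta L\,\tau}{b}.
\]
The three terms measure the error of the surrogate, the work done by the remainder $\bar v-\nabla f_z$, and the variance. For a given duration, only the last term vanishes as $\eta\to0$.

\subsection{Strongly Convex Problem}\label{sc}
\begin{theorem}\label{t1}
There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose Assumptions \ref{a1} and \ref{a2} hold, $\eta\le1/L$ and $\tau\ge1$. Let $q=\min\{\tau,\sqrt A,\kappa\}/\kappa$. If
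\[
\textup{(i)}\ \ \Gamma\le c_0\max\Big\{\frac1\tau,\frac q\kappa\Big\}
\qquad\text{or}\qquad
\textup{(ii)}\ \ \frac1A+\frac{\eta L}{b}\le\frac{c_0}{\kappa^2},
\]
then both methods satisfy
\[
\mu\,\E\|\tilde x^S-x^*\|^2\le C(1-cq)^S\Delta\qquad\text{for all }S.
\]
\end{theorem}

The theorem takes the last iterate as the snapshot and does not assume that the functions $F_i\circ G$ are convex.

To isolate the effect of the bias, fix $\kappa$ and let $B=b_1=1$. We say that $(A,\tau)$ is \emph{safe} for a method if, for every sufficiently large $m$ and $\eta=\tau/(mL)$, the ratio $\mu\E\|\tilde x^S-x^*\|^2/\Delta$ tends to zero as $S\to\infty$. The convergence must be uniform over initial points and over instances of all sizes.

\begin{corollary}\label{c1}
Let $\tau\ge1$. The pair $(A,\tau)$ is safe, with a linear rate,
\begin{itemize}
\item[(a)] for VRSC-PG, if $\tau\le c\max\{A,A^{5/2}/\kappa^2\}$ or $A\ge C\kappa^2$;
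\item[(b)] for Shared-VRSC, if $\tau\le cA$ or $A\ge C\kappa^{4/3}$;
\item[(c)] for Shared-VRSC on instances with convex $F$, for every $A$ and $\tau$.
\end{itemize}
\end{corollary}

The exponents have a simple interpretation. Before the bias becomes significant, a long epoch removes a fraction $\sqrt A/\kappa$ of the objective gap. The surrogate error can then restore a fraction $\kappa/A$, which equals this gain at $A=\kappa^{4/3}$. The remainder can restore a fraction $\tau\kappa/A^2$, which equals it at $\tau=A^{5/2}/\kappa^2$.

Theorem \ref{t1} also gives the following query complexity. It has the same order as the bound known for C-SAGA \cite{csaga}, and we will show that it is tight.

\begin{corollary}\label{c2}
Let $\eta=1/L$, $m=\lceil\min\{n^{1/3},\kappa\}\rceil$ and $A=B=b_1=\lceil3m^2/c_0\rceil$. For $\varepsilon\le1/2$, both methods reach $\mu\E\|\tilde x^S-x^*\|^2\le\varepsilon\Delta$ within $O((n+n^{2/3}\kappa)\log(1/\varepsilon))$ queries. This is at most $O((n+\kappa^3)\log(1/\varepsilon))$.
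\end{corollary}

\subsection{General Problem}
We now drop Assumption \ref{a2} and measure progress by $\mathcal G(x)=L\big(x-\Prox_{h/L}(x-\nabla f(x)/L)\big)$.

\begin{theorem}\label{t2}
Suppose Assumption \ref{a1} holds, $\eta\le1/L$, $\tau\ge1$ and $\Gamma\le c_0/\tau$. Let $\tau_0=\min\{\tau,\sqrt A\}$. Choose $x_a$ uniformly from the iterates $x_t$, $1\le t\le\lceil\tau_0/(\eta L)\rceil$, of the first $S$ epochs. Then both methods satisfy
\[
\E\|\mathcal G(x_a)\|^2\le\frac{CL\Delta}{S\tau_0}.
\]
\end{theorem}

For small $\eta$, this allows every duration $\tau\le cA$. The corresponding theorem of \cite{huo} allows $\tau\lesssim\sqrt A$. Theorem \ref{t3} below, applied with large $\kappa$, shows that the order $A$ is optimal.

\section{Lower Bounds}
In this section, we show that the batch sizes of Corollary \ref{c1} and the complexity of Corollary \ref{c2} cannot be improved. All our instances satisfy Assumptions \ref{a1} and \ref{a2}, with $h=0$ and identical outer components. Every term $\nabla G_j(x)^T\nabla F_i(G(x))$ equals $\nabla f(x)$. The difficulty therefore comes entirely from the estimate (\ref{ghat}), and the results hold for all $n_1$, $B$ and $b_1$.

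\subsection{Failure of Convergence}
\begin{theorem}\label{t3}
Suppose that $A\le c\kappa^2$, $n_2\ge4A$, $\eta\le1/L$ and
\[
\tau\ge C\max\{A,A^{5/2}/\kappa^2\}.
\]
There is an instance on $\R^3$, with linear $G_j$ and $f(x)=\frac\mu2\|x\|^2$, and an initial point with the following property. As long as no batch $\cA$ contains a repeated index, the snapshots of VRSC-PG alternate between two unit vectors, and all iterates have norm at least $1/2$.

If $A\le c\kappa^{4/3}$, the same holds for Shared-VRSC. For VRSC-PG, the function $F$ can be made convex by appending one nonlinear coordinate common to all $G_j$. This changes $f$ only outside the unit ball.
\end{theorem}

If $A=1$, or if batches are drawn without replacement, the cycle lasts forever. Otherwise it lasts for $S$ epochs with probability at least $1-mSA^2/(2n_2)$. Since $n_2$ may be arbitrarily large, these pairs $(A,\tau)$ are not safe. Thus Corollary \ref{c1} describes the safe region up to absolute constants. In particular, for convex $F$, safety at all durations takes order $\kappa^2$ samples with (\ref{v1}) and one sample with (\ref{v2}).

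\subsection{Query Complexity}
We call a run \emph{successful} if its output satisfies $\mu\|x-x^*\|^2\le\varepsilon\Delta$. The next two theorems hold for every realization of the batches.

\begin{theorem}\label{t4}
Let $\kappa\ge C$, $\varepsilon\le\kappa^{-2}$ and $n_2\ge2$. There is an instance on $\R^2$ with linear $G_j$, and an initial point, such that the following holds for every choice of $\eta,m,A,B,b_1$. Every successful run of VRSC-PG or Shared-VRSC makes
\[
\Omega\big(n_2^{2/3}\kappa\log(1/\varepsilon)\big)
\]
queries. If $A\le n_2/2$, it also needs $\Omega(\kappa A^{-1/2}\log(1/\varepsilon))$ epochs.
\end{theorem}

Hence the factor $\sqrt A/\kappa$ in Theorem \ref{t1} is sharp, and Corollary \ref{c2} is tight for $n_1\le n_2\le\kappa^3$. Momentum helps, but only to the following extent.

\begin{theorem}\label{t5}
Let $\kappa\ge C$, $\varepsilon\le\kappa^{-2}$, $n_2\ge2$ and $A\ge1$. There is an instance with linear $G_j$ on which every successful run of every snapshot method with batch size $A$ makes
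\[
\Omega\big(n_2^{4/5}\sqrt\kappa\log(1/\varepsilon)\big)
\]
queries.
\end{theorem}

Suppose a method has complexity $O((n+\kappa^p)\log(1/\varepsilon))$. Take $n_1=1$ and $n_2\asymp\kappa^p$. Theorem \ref{t4} then gives $p\ge3$ for VRSC-PG, and Theorem \ref{t5} gives $p\ge5/2$ for every snapshot method. These are the exponents attained in \cite{huo} and \cite{xu}.

\section{Conclusion}
In this paper, we determined the effect of the bias of the snapshot estimator. The safe batch size depends on how the Jacobian is sampled: all epoch durations become safe at order $\kappa^2$ for VRSC-PG and at order $\kappa^{4/3}$ with a shared batch. In either case the bias forces the exponent $3$, and no fixed-batch snapshot method can go below $5/2$. We have not shown that the variance term in $\Gamma$ is optimal. Our lower bounds do not cover varying batch sizes \cite{blanchet}, Jacobian-corrected inner estimates \cite{proxlin} or recursive estimates \cite{civr}.

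\appendix
\section{Strongly Convex Problem}
Multiplying $F_i$ and $h$ by a positive number and dividing $\eta$ by it leaves the iterates, $\kappa$ and $\tau$ unchanged. We may therefore fix the value of $L$ in each proof.

\begin{proof}[\textbf{Proof of Lemma \ref{bias}}]
The Lipschitz bounds follow from the chain rule, since $G$ and $\widehat G$ are $B_G$-Lipschitz in $x$. For the same reason, the vectors
\[
\psi_{ij}=\nabla G_j(x)^T\nabla F_i(G(x))-\nabla G_j(z)^T\nabla F_i(G(z))
\]
have norm at most $Ld$.

The error $\widehat G-G(x)$ has mean zero and second moment at most $B_G^2d^2/A$. Expanding $F$ at $G(x)$ gives $|f_z(x)-f(x)|\le Ld^2/(2A)$. For convex $F$, Jensen's inequality gives $f_z\ge f$. This proves (\ref{b1}).

Put $\xi=\nabla F(\widehat G)-\nabla F(G(x))$, so that $\E\|\xi\|^2\le L_F^2B_G^2d^2/A$. We have
\[
\nabla f_z(x)=\nabla f(x)+\E[\nabla G_\cA(x)^T\xi].
\]
This equals $\bar v$ for Shared-VRSC. For VRSC-PG, independence gives $\bar v=\nabla f(x)+\nabla G(x)^T\E\xi$. The first bound in (\ref{b2}) follows in both cases. For VRSC-PG and any unit vector $u$, the Cauchy--Schwarz inequality gives the second bound:
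\[
\langle\nabla f_z(x)-\bar v,u\rangle=\E\big\langle(\nabla G_\cA(x)-\nabla G(x))u,\xi\big\rangle\le\frac{B_G}{\sqrt A}\cdot\frac{L_FB_Gd}{\sqrt A}.
\]

For the variance, put $\xi_\cI=\nabla F_\cI(\widehat G)-\nabla F_\cI(G(x))$. For VRSC-PG, $v-\nabla f(x)$ is the sum of three terms: $(\widehat J-\nabla G(x))^T\nabla F_\cI(\widehat G)$, $\nabla G(x)^T\xi_\cI$, and the centered average of $\frac1{n_2}\sum_j\psi_{ij}$ over $i\in\cI$. Their second moments are at most $L^2d^2/B$, $L^2d^2/A$ and $L^2d^2/b_1$, where for the first term we condition on $\cA$ and $\cI$.

For Shared-VRSC, $v-\nabla f(x)$ is the sum of $\nabla G_\cA(x)^T\xi_\cI$ and the centered average of $\psi_{ij}$ over $\cI\times\cA$. Terms of this average that share neither draw are independent. The two second moments are therefore at most $L^2d^2/A$ and $L^2d^2(1/A+1/b_1)$. Minkowski's inequality completes the proof in both cases.
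\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
Let $L=1$, so that $\mu=1/\kappa$, and put $\sigma=\eta/b$. Implied constants do not depend on $c_0$.

\emph{Step 1: an auxiliary sequence.} Let $\bar v_t$ be the conditional mean of $v_t$. Define
\[
y_{t+1}=\Prox_{\eta h}(y_t-\eta g_t),\qquad g_t=\bar v_t+y_t-x_t .
\]
The sequence starts at $\tilde x^0$ and continues from one epoch to the next without being reset. Fix an epoch, with snapshot $z=x_0$. Using total expectations, put
\begin{gather*}
\Phi_t=\E H(y_t)-\inf H,\qquad e_t=\E\|x_t-y_t\|^2,\qquad R^2=\max_{t\le m}\E\|x_t-z\|^2,\\
D_t=\E\|y_{t+1}-y_t\|^2/\eta,\qquad D=\sum_{t<m}D_t,\qquad E=e_0+\Gamma R^2 .
\end{gather*}
The arguments of the two proximal maps differ by $(1-\eta)(x_t-y_t)-\eta(v_t-\bar v_t)$. Nonexpansiveness and (\ref{b2}) give
\begin{equation}\label{erec}
e_{t+1}\le(1-\eta)e_t+9\eta\sigma R^2 .
\end{equation}
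Hence $e_t\le(1-\eta)^te_0+9\sigma R^2$. Since $\tau=m\eta\ge1$, it follows that
\begin{equation}\label{ebound}
\max_{t\le m}e_t+\sum_{t\le m}\eta e_t\lesssim E,\qquad e_m\le\tfrac12e_0+9\Gamma R^2 .
\end{equation}
We also have $\E\|y_t-y_0\|^2\le t\eta D$, so
\begin{equation}\label{move}
\E\|y_t-z\|^2+\E\|x_t-z\|^2\lesssim t\eta D+E .
\end{equation}

\emph{Step 2: descent of the surrogate.} Optimality of the proximal step gives
\[
h(y_{t+1})\le h(y_t)-\langle g_t,y_{t+1}-y_t\rangle-\|y_{t+1}-y_t\|^2/\eta.
\]
For any $\phi$ with $1$-Lipschitz gradient, Young's inequality and $\eta\le1$ then yield
\begin{equation}\label{desc}
(\phi+h)(y_{t+1})\le(\phi+h)(y_t)-\frac{\|y_{t+1}-y_t\|^2}{4\eta}+\eta\|g_t-\nabla\phi(y_t)\|^2 .
\end{equation}
Take $\phi=f_z$. By (\ref{b2}),
\[
\|g_t-\nabla f_z(y_t)\|\le2\|x_t-y_t\|+\iota_J\|x_t-z\|/A .
\]
The error terms in (\ref{desc}) thus have expected sum $O(E)$ over the epoch. Sum (\ref{desc}) from $k$ to $t-1$, and use (\ref{b1}) to replace $f_z$ by $f$ at both ends. At $y_t$ this costs at most $\iota_F(R^2+e_t)/A\lesssim E$. At $y_k$ it costs $O(k\eta D/A+E)$ by (\ref{move}). Therefore
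\begin{equation}\label{sur}
\Phi_t+\frac14\sum_{l=k}^{t-1}D_l\le\Phi_k+C\frac{k\eta}{A}D+CE\qquad(0\le k\le t\le m).
\end{equation}

\emph{Step 3: progress early in the epoch.} The vector
\[
p_{t+1}=\nabla f(y_{t+1})-g_t-(y_{t+1}-y_t)/\eta
\]
belongs to $\nabla f(y_{t+1})+\partial h(y_{t+1})$. The first bound in (\ref{b2}) gives
\begin{equation}\label{sub}
\eta\,\E\|p_{t+1}\|^2\lesssim D_t+\eta e_t+\eta\,\E\|x_t-z\|^2/A .
\end{equation}
Let $1\le\tau_0\le\min\{\tau,\sqrt A\}$ and $k_0=\lceil\tau_0/\eta\rceil$. Then $k_0\le m$ and $\tau_0\le k_0\eta\le2\tau_0$. By (\ref{ebound}) and (\ref{move}),
\begin{equation}\label{early}
\sum_{t=1}^{k_0}\eta\,\E\|p_t\|^2\lesssim D+E+\frac{\tau_0}{A}(\tau_0D+E)\lesssim D+E .
\end{equation}
So far we have not used Assumption \ref{a2}. It gives $\E\|p_t\|^2\ge2\mu\Phi_t$. Taking $\tau_0=q\kappa$, we find $k\le k_0$ with $q\Phi_k\lesssim D+E$. Apply (\ref{sur}) with this $k$ and $t=m$. Since $q\le1$ and $k\eta\le2\sqrt A$, we obtain $q\Phi_m\lesssim D+E$. Adding a small multiple of this inequality to (\ref{sur}) with $k=0$ and $t=m$ gives
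\[
(1+c_1q)\Phi_m+D/8\le\Phi_0+C_1E
\]
for absolute constants $c_1\le1/2$ and $C_1$. Put $V_t=\Phi_t+Ke_t$, where $K\ge4C_1+4$ is an absolute constant. The second part of (\ref{ebound}) now gives
\begin{equation}\label{key}
(1+c_1q)V_m+D/8+e_0\le V_0+C\Gamma R^2 .
\end{equation}

\emph{Step 4: condition (i).} Suppose first that $\Gamma\le c_0/\tau$. By (\ref{move}), $R^2\lesssim\tau D+e_0+\Gamma R^2$. For small $c_0$ the last term can be absorbed, so
\begin{equation}\label{short}
\Gamma R^2\lesssim c_0(D+e_0).
\end{equation}
Then (\ref{key}) gives $(1+c_1q)V_m\le V_0$.

Suppose next that $\Gamma\le c_0q/\kappa$. Strong convexity gives $\E\|y_t-x^*\|^2\le2\kappa\Phi_t$, and hence
\begin{equation}\label{growth}
\E\|x_t-x^*\|^2\lesssim\kappa V_t,\qquad R^2\lesssim\kappa\max_{t\le m}V_t .
\end{equation}
By (\ref{ebound}) and (\ref{sur}) with $k=0$, we have $\max_tV_t\lesssim V_0+\Gamma R^2$. As $\kappa\Gamma\le c_0$, this yields $R^2\lesssim\kappa V_0$ and $\Gamma R^2\lesssim c_0qV_0$. For small $c_0$, (\ref{key}) gives $V_m\le(1-cq)V_0$.

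\emph{Step 5: condition (ii).} Combine (\ref{desc}) for $\phi=f$ with (\ref{sub}) and $\E\|p_{t+1}\|^2\ge2\mu\Phi_{t+1}$. This gives
\[
\Phi_{t+1}\le\theta\Phi_t+C_2\eta(e_t+R^2/A),\qquad\theta=1-c_2\eta\mu,
\]
with absolute constants $c_2\le1/2$ and $C_2$. Take $K\ge2C_2$ as well. By (\ref{erec}), (\ref{growth}) and (ii),
\[
V_{t+1}\le\theta V_t+C\eta(1/A+\sigma)R^2\le\theta V_t+\frac{1-\theta}{2}\max_{l\le m}V_l .
\]
The maximum must therefore equal $V_0$. Consequently $V_m\le\frac12(1+\theta^m)V_0\le(1-cq)V_0$.

In all cases $V$ contracts by a factor $1-cq$ in each epoch. Its initial value is $\Delta$, so (\ref{growth}) completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c1}}]
The terms containing $\eta$ in (i) and (ii) vanish as $m\to\infty$. It suffices to bound the remaining terms by half of the right-hand side. This is immediate in case (c). If $A\ge2\kappa^2/c_0$, we use (ii). If $\tau\le c_0A/4$, then $1/A+\tau/A^2\le c_0/(2\tau)$.

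In the remaining range, $q/\kappa\gtrsim\sqrt A/\kappa^2$ and $1/A\lesssim\tau/A^2$. Case (a) then gives $\tau/A^2\le c\sqrt A/\kappa^2$, and case (b) gives $1/A\le C^{-3/2}\sqrt A/\kappa^2$. Condition (i) follows for small $c$ and large $C$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c2}}]
Here $\tau=m$ and $\Gamma\tau\le3m^2/A\le c_0$, so Theorem \ref{t1} applies with $q=\min\{1,m/\kappa\}$. An epoch costs $O(n+m^3)=O(n)$ queries, and $1/q\le1+\kappa n^{-1/3}$.
\end{proof}

\section{General Problem}
\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
We keep the notation above. Inequalities (\ref{erec})--(\ref{early}) and (\ref{short}) do not use strong convexity. Neither does (\ref{key}) with $q=0$. For small $c_0$ they give $D+E\lesssim V_0-V_m$.

The map $\mathcal G$ is $3$-Lipschitz. Since $y_t=\Prox_h(y_t+p_t-\nabla f(y_t))$, we have $\|\mathcal G(y_t)\|\le\|p_t\|$. By (\ref{ebound}) and (\ref{early}),
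\[
\sum_{t=1}^{k_0}\eta\,\E\|\mathcal G(x_t)\|^2\lesssim D+E\lesssim V_0-V_m .
\]
Sum over the epochs and divide by $Sk_0\eta\ge S\tau_0$.
\end{proof}

\section{Lower Bounds}
All three constructions use the same inner maps. Write a point of the inner space as $(x,Z)$, where $Z\in\R^{n_2\times N}$ carries the Frobenius norm. Denote the rows of $Z$ by $Z_j$ and its columns by $Z^{(k)}$. Let $\xi_j\in\R^{n_2}$ be the $j$th basis vector minus $\mathbf 1/n_2$. For $\alpha\in[1,3]$, define
\[
G_j(x)=(x,\alpha\,\xi_jx^T),\qquad F_i(x,Z)=F(x,Z)=f(x)+W(x,Z),
\]
where $W$ and $\nabla W$ vanish on $\{Z=0\}$. We take $\alpha=1$ unless stated otherwise. Then $B_G\le4$, $L_0=0$, $G(x)=(x,0)$ and $F\circ G=f$. Moreover,
\[
\widehat G=(x,\alpha\,w(x-z)^T),\qquad w=\frac1A\sum_{j\in\cA}\xi_j,\qquad\frac1A-\frac1{n_2}\le\|w\|^2\le1 .
\]
In particular, if $A\le n_2/2$, then for every batch the $Z$-part of $\widehat G$ satisfies
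\begin{equation}\label{detect}
\|Z^{(k)}\|\ge|x_k-z_k|/\sqrt{2A}.
\end{equation}
In this appendix, subscripts on $x$ and $z$ denote coordinates. The direction (\ref{v1}) is the partial gradient $\nabla_xF(\widehat G)$. The direction (\ref{v2}) is the gradient of $x\mapsto F(x,\alpha w(x-z)^T)$.

In each construction, $\nabla F$ has an absolute Lipschitz constant whenever $\mu$ is in the required range. We may therefore take $L$ to be a large absolute constant and set $\mu=L/\kappa$. Put $a=A^{-1/2}$. Fix a smooth nondecreasing function $\beta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

\begin{proof}[\textbf{Proof of Theorem \ref{t3}}]
We prescribe the path of one epoch and then interpolate an outer function that produces it. Since $L$ is a large constant, we may assume that $\eta$ is below any given absolute constant. Define
\[
\delta=\mu\sqrt A,\qquad r=\min\{1,\mu A^{3/4}\},\qquad\omega=\frac{r}{\mu A}.
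\]
The hypothesis $A\le c\kappa^2$ ensures $\delta\le1/14$. The definitions then give
\begin{equation}\label{scales}
\mu=a\delta,\qquad\mu\omega=a^2r,\qquad a\le\omega\le1,\qquad\omega r\le\delta\le r .
\end{equation}

\emph{Step 1: the path.} The path drops toward the origin, slides downhill away from its starting point, and climbs back to the unit sphere along a helix. For $u\ge0$, define $\rho(u)\in\R$, $y(u)\in\R^2$ and $\vartheta(u)\in\R$ by zero initial values and
\begin{align*}
\rho'&=-(1-\beta(u/\delta))+\omega\,\beta(u/\delta)\,(2\beta(u/r-3)-1),\\
y'&=\beta(u/\delta)\,(\cos\vartheta,\sin\vartheta),\qquad\vartheta'=\beta(u/r-8)/r .
\end{align*}
We have $\rho'\le-\omega$ on $[0,4r]$, $|\rho'|\le\omega$ on $[2\delta,\infty)$, and $\rho'=\omega$ on $[5r,\infty)$. Hence $\rho\ge-7\delta\ge-1/2$, and the first positive zero $U$ of $\rho$ satisfies
\[
8r\le U\le12\delta/\omega .
\]
The curve $y$ is straight up to $u=9r$, and follows a circle of radius $r$ from $u=10r$ on. Thus $\|y\|\le12r$, and $\|y(u)-y(9r)\|\le3r$ for $u\ge9r$. Define
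\[
X(u)=(1+\rho(u))\frac{(1,y(u))}{\sqrt{1+\|y(u)\|^2}}\in\R^3,\qquad0\le u\le U .
\]
Then $\|X\|=1+\rho\in[1/2,1]$, and $z=X(0)$ and $z'=X(U)$ are unit vectors. The map $(\rho,y)\mapsto X$ is smooth and bi-Lipschitz on the fixed compact set $[-1/2,0]\times\{\|y\|\le12\}$. It follows that
\[
\|X'\|\asymp1,\qquad\|X''\|\lesssim1/\delta,\qquad\|X'''\|\lesssim1/\delta^2 .
\]
We also claim that
\begin{equation}\label{sep}
\|X(u)-X(u')\|\gtrsim\min\{|u-u'|,\omega r\},\qquad\|X(u)-z\|\gtrsim\min\{u,r\}.
\end{equation}
It suffices to check this in the coordinates $(\rho,y)$. For $u\le u'$ there are three cases.
\begin{itemize}
\item If $u'\le9r$, we use that $y_1-\rho/2$ has derivative at least $1/2$ on $[0,9r]$.
\item If $u\le5r$ and $u'\ge9r$, then $\|y(u)-y(u')\|\ge4r-3r=r$.
\item Let $u\ge5r$. If $u'-u\le r$, the direction of $y'$ turns by at most one radian, so $\|y(u)-y(u')\|\ge(u'-u)/2$. Otherwise $\rho(u')-\rho(u)\ge\omega r$.
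\end{itemize}
The first two cases with $u=0$ give the second part of (\ref{sep}).

\emph{Step 2: the timing.} For $\lambda\in[0,2]$, put
\[
\psi(u)=\lambda\mu\omega\,\beta(u/r-1),\qquad\nu(u)=\frac{\psi(u)-\mu(1+\rho(u))\rho'(u)}{\|X'(u)\|^2},
\]
and let $\nu(u)=\nu(U)$ for $u>U$. Then $|\nu|\lesssim\mu$, and $\nu$ is Lipschitz with constant $O(\mu/\delta)=O(a)$. For small $\eta$, the map $\Theta(u)=u+\eta\nu(u)$ is increasing on $[0,\infty)$, and $\Theta(0)>0$. So the sequence $u_0=0$, $u_{t+1}=\Theta(u_t)$ is increasing.

If $\lambda=0$, then $\nu(5r)<0$, so $u_m<5r<U$. If $\lambda=2$, then $\nu\gtrsim\mu\omega$ everywhere. In that case $u_m\ge U$ once $m\eta$ exceeds a constant multiple of
\[
\frac{\delta}{\mu\omega^2}=\max\{A,\mu^2A^{5/2}\},
\]
which holds by hypothesis. By continuity, we can fix $\lambda$ such that $u_m=U$. Then $\Theta$ maps $J=[0,u_{m-1}]$ into $[0,U]$.

\emph{Step 3: the required bias.} For $u\in J$, write
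\[
\frac{X(\Theta(u))-X(u)}{\eta}=\nu X'+e,\qquad e(u)=\eta\nu^2\int_0^1(1-t)X''(u+t\eta\nu)\,dt .
\]
The preceding bounds give $\|e\|\lesssim a^2\delta$ and $\|e'\|\lesssim a^2$. Define $P=-\mu X-\nu X'-e$, so that
\begin{equation}\label{follow}
X(u)-\eta(\mu X(u)+P(u))=X(\Theta(u)).
\end{equation}
On $[0,\delta]$ we have $X=(1-u)z$ and $\nu=\mu(1-u)$. Hence $e$ and $P$ vanish on $[0,\delta/2]$. Everywhere on $J$, $\|P\|\lesssim\mu=a\delta$ and $\|P'\|\lesssim a$.

The tangential part of $P$ is smaller. Since $\langle X,X'\rangle=(1+\rho)\rho'$, the function $\phi=\langle P,X'\rangle$ satisfies
\[
\phi=-\psi-\langle e,X'\rangle,\qquad|\phi|\lesssim a^2\min\{u,r\},\qquad|\phi'|\lesssim a^2 .
\]
We now define a scalar function $\Lambda$ and a vector function $Q$ on $J$:
\[
(\Lambda,Q)=
\begin{cases}
\big(\int_0^u\phi,\ 0\big)&\text{if }\mu A^{3/4}\le1,\\[2pt]
\big(0,\ -\phi X'/(a\|X'\|^2)\big)&\text{otherwise.}
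\end{cases}
\]
In the first case $\omega r=\delta$, so $U\le12r$. In the second case $\|Q'\|\lesssim a+ar/\delta\lesssim1$ by (\ref{scales}). Put
\[
Y=(X,a(X-z))\in\R^6,\qquad g=(P,Q),\qquad\ell(u)=a\min\{u,r\}.
\]
In both cases we have
\begin{equation}\label{jets}
\Lambda'=\langle g,Y'\rangle,\qquad\|g'\|\lesssim1,\qquad|\Lambda|\lesssim\ell^2,\qquad\|g\|\lesssim\ell .
\end{equation}

\emph{Step 4: interpolation.} We prescribe values and gradients on three subsets of $\R^6$, with coordinates $(x,\zeta)$. On $\{\zeta=0\}$ both are zero. At $Y(u)$, for $u\in J$, they are $\Lambda(u)$ and $g(u)$. Finally, let $\mathcal R$ be the linear reflection of $\R^3$ that exchanges $z$ and $z'$, acting on both $x$ and $\zeta$. At $\mathcal RY(u)$ we prescribe $\Lambda(u)$ and $\mathcal Rg(u)$.

We verify the hypothesis of Lemma \ref{whitney} with an absolute constant. Consider first two points of the same arc with $|u-u'|\le\omega r$. Their distance is $\gtrsim|u-u'|$ by (\ref{sep}). By (\ref{jets}), their gradients differ by $O(|u-u'|)$, and
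\[
\Lambda(u')-\Lambda(u)-\langle g(u),Y(u')-Y(u)\rangle=\int_u^{u'}\langle g(t)-g(u),Y'(t)\rangle\,dt=O(|u-u'|^2).
\]
For every other pair, at distance $d$, both values are $O(d^2)$ and both gradients are $O(d)$, which suffices. This follows from the last two bounds in (\ref{jets}) and the following distances.
\begin{itemize}
\item The remaining pairs on one arc are at distance $\gtrsim\omega r\ge ar$.
\item The distance from $Y(u)$ or $\mathcal RY(u)$ to $\{\zeta=0\}$ is $a\|X(u)-z\|\gtrsim\ell(u)$.
\item The map $ax-\zeta$ equals $az$ on the first arc and $az'$ on the second. So the two arcs are at distance at least $a\|z-z'\|/2\gtrsim ar$.
\end{itemize}
Lemma \ref{whitney} gives an interpolant $W_0(x,\zeta)$ with $O(1)$-Lipschitz gradient. Let $W(x,Z)=W_0(x,\Pi(Z))$, with $\Pi$ and $\alpha$ as in Lemma \ref{decode}, and let $f(x)=\frac\mu2\|x\|^2$.

\emph{Step 5: the cycle.} For a batch without repeated indices, Lemma \ref{decode} gives $\Pi(\alpha w(x-z)^T)=a(x-z)$ for all $x$. At snapshot $z$ and iterate $X(u)$, the direction of VRSC-PG is therefore $\mu X+P$. That of Shared-VRSC is $\mu X+P+aQ$. The two coincide if $\mu A^{3/4}\le1$, which holds when $A\le c\kappa^{4/3}$. By (\ref{follow}), an epoch starting at $z$ visits $X(u_0),\dots,X(u_m)$ and ends at $z'$. An epoch starting at $z'$ follows the reflected arc and ends at $z$.

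For the last claim, let $K$ be an absolute Lipschitz constant of $\nabla F$. Append the coordinate
\[
-\tfrac K2\big(\|x\|^2-(\|x\|-1)_+^2\big)
\]
to every $G_j$. Use the convex outer function $F(x,Z)+\frac K2\|(x,Z)\|^2+t$, where $t$ is the new coordinate. Assumption \ref{a1} still holds with absolute constants. The objective becomes $\frac\mu2\|x\|^2+\frac K2(\|x\|-1)_+^2$. The estimate $\widehat J$ is still exact, and the direction (\ref{v1}) is unchanged on the unit ball.
\end{proof}

In the next two proofs, we use that $\Delta\le\frac L2\|\tilde x^0-x^*\|^2$ and $\varepsilon\le\kappa^{-2}$. The output of a successful run therefore satisfies
\begin{equation}\label{succ}
\|x-x^*\|^2\le\tfrac12\sqrt\varepsilon\,\|\tilde x^0-x^*\|^2 .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{t4}}]
Let $\mu\le1/10$, $\tilde x^0=(1,1)$ and $f(x)=\frac\mu2x_1^2+\frac K2x_2^2$, where $K$ is a large absolute constant. For $x_1>0$, put $\varphi(x_1)=\mu^{-1}\log x_1$ and
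\[
W(x,Z)=2\mu^2x_1^2\,\sin(\varphi(x_1))\,\beta\Big(\frac{\|Z^{(1)}\|}{\mu x_1}\Big).
\]
Let $W=0$ for $x_1\le0$. On $\{x_1>0\}$, differentiation gives $\|\nabla W\|\lesssim\mu x_1$ and $\|\nabla^2W\|\lesssim1$. Hence $\nabla W$ is globally $O(1)$-Lipschitz.

Both methods multiply $x_2$ by $1-\eta K$ at each step, so (\ref{succ}) forces $\eta<2/K$. For large $K$, a step then changes $x_1$ by at most $\mu x_1/4$. Thus $x_1$ stays positive, and $\varphi$ changes by at most $1/2$. By (\ref{succ}), $\varphi$ must decrease by at least $\log(1/\varepsilon)/(4\mu)$ in total. Therefore
\begin{equation}\label{steps}
Sm\gtrsim\kappa\log(1/\varepsilon).
\end{equation}
If $A>n_2/2$, this already proves the query bound.

Let $A\le n_2/2$. Whenever $\varphi(x_1)\le\varphi(z_1)-3\sqrt A$, we have $z_1-x_1\ge3\mu\sqrt A\,x_1$. Then (\ref{detect}) gives $\|Z^{(1)}\|>2\mu x_1$, so the factor $\beta$ is locally equal to $1$. For both methods, the first coordinate of the direction is then
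\[
\mu x_1(1+2\cos\varphi+4\mu\sin\varphi).
\]
This is negative when $\varphi$ is within $1/2$ of an odd multiple of $\pi$. Consider the highest such interval lying below $\varphi(z_1)-3\sqrt A$. The iterates of the epoch cannot jump over it, and inside it they move upward. Hence an epoch lowers $\varphi$ by at most $3\sqrt A+2\pi+1\le11\sqrt A$, and $S\gtrsim\kappa A^{-1/2}\log(1/\varepsilon)$. Together with (\ref{steps}), the number of queries is at least
\[
Sn_2+SmA\gtrsim\Big(\frac{n_2}{\sqrt A}+A\Big)\kappa\log(1/\varepsilon)\ge n_2^{2/3}\kappa\log(1/\varepsilon).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t5}}]
For $\lambda\in(0,1]$, let $\theta\in(0,1)$ solve $\lambda(1-\theta)^2=\mu\theta$. Define
\[
f(x)=\frac\mu2\|x\|^2+\frac\lambda2\Big[(1-x_1)^2+\sum_{k<N}(x_k-x_{k+1})^2+(1-\theta)x_N^2\Big].
\]
The minimizer is $x_k^*=\theta^k$, and $\log(1/\theta)\le\theta^{-1/2}-\theta^{1/2}=\sqrt{\mu/\lambda}$. Let $E_k$ be the span of the first $k$ basis vectors. For $k\le N/2$, every $x\in E_k$ satisfies $\|x-x^*\|^2\ge\frac12\theta^{2k}\|x^*\|^2$. If $N$ is large enough, an output in $E_k$ can therefore satisfy (\ref{succ}) only if
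\begin{equation}\label{chain}
k\ge\tfrac14\sqrt{\lambda/\mu}\,\log(1/\varepsilon).
\end{equation}

If $A\ge n_2^{4/5}/2$, take $\lambda=1$ and $W=0$. Each operation reveals at most one new coordinate and costs at least $n_2^{4/5}/2$ queries. The claim follows from (\ref{chain}).

Otherwise $A\le n_2/2$. Take $\lambda=a$ and
\[
W(x,Z)=\sum_{k<N}\chi(ax_k,x_{k+1},Z^{(k)}),\qquad
\chi(t,u,\zeta)=tu\,\Big[1-\beta\Big(\frac{|u|}{|t|}\Big)\Big]\,\beta\Big(\frac{3\|\zeta\|}{|t|}\Big),
\]
with $\chi=0$ at $t=0$. The function $\chi$ is smooth for $t\ne0$ and vanishes for $|u|\ge2|t|$. Differentiation gives $\|\nabla\chi\|\lesssim|t|$ and $\|\nabla^2\chi\|\lesssim1$ for $t\ne0$. So $\nabla\chi$ is $O(1)$-Lipschitz and vanishes at $t=0$. Each variable occurs in at most two summands, so $\nabla W$ is $O(1)$-Lipschitz as well.

Consider a step at $x\in E_k$ with snapshot $z\in E_{k-1}$, where $1\le k<N$. Since $z_k=0$, (\ref{detect}) gives $3\|Z^{(k)}\|\ge2a|x_k|$. The $k$th summand of $W$ thus has derivative $ax_k$ with respect to $x_{k+1}$. This cancels $\partial f/\partial x_{k+1}=-ax_k$. All later summands have zero gradient. Hence, for every $l>k$, the derivatives of $F$ with respect to $x_l$ and $Z^{(l)}$ vanish at $\widehat G$. Every vector received in this step lies in $E_k$.

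A snapshot at a point of $E_k$ returns only $\nabla f$, which lies in $E_{k+1}$. By induction, after $S$ snapshots all snapshot points lie in $E_{S-1}$ and all received vectors lie in $E_S$, however many steps are taken. By (\ref{chain}), the cost of a successful run is at least
\[
n_2S\gtrsim n_2A^{-1/4}\sqrt\kappa\log(1/\varepsilon)\ge n_2^{4/5}\sqrt\kappa\log(1/\varepsilon).\qedhere
\]
\end{proof}

\section{Other Lemmas}
\begin{lemma}[Whitney's $C^{1,1}$ extension theorem; see {\cite[Section 1 and Theorem 3.4]{alm}}]\label{whitney}
Let $\Sigma\subset\R^6$, $\Lambda:\Sigma\to\R$ and $g:\Sigma\to\R^6$. Suppose that for all $Y,Y'\in\Sigma$,
\[
\|g(Y')-g(Y)\|\le K\|Y'-Y\|,\qquad|\Lambda(Y')-\Lambda(Y)-\langle g(Y),Y'-Y\rangle|\le K\|Y'-Y\|^2 .
\]
Then some function on $\R^6$ with $CK$-Lipschitz gradient has value $\Lambda$ and gradient $g$ on $\Sigma$.
\end{lemma}

\begin{lemma}\label{decode}
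Let $N=3$, $n_2\ge4A$ and $\alpha=(1-2A/n_2)^{-1}(1-A/n_2)^{-1/2}\in[1,3]$. Define $\Pi(Z)=\sum_j\|Z_j\|Z_j/\|Z\|$ and $\Pi(0)=0$.
\begin{itemize}
\item[(a)] If the batch has no repeated index, then $\Pi(\alpha wd^T)=d/\sqrt A$ for every $d\in\R^3$.
\item[(b)] Suppose $\nabla W_0$ is $K$-Lipschitz, and $W_0(x,\zeta)$ and its gradient vanish on $\{\zeta=0\}$. Then $W_0(x,\Pi(Z))$ has $CK$-Lipschitz gradient, and it vanishes with its gradient on $\{Z=0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The vector $w$ has $A$ entries equal to $1/A-1/n_2$, and the others equal $-1/n_2$. Hence
\[
\|w\|^2=\frac{1-A/n_2}{A},\qquad\sum_jw_j|w_j|=\Big(1-\frac{2A}{n_2}\Big)\|w\|^2 .
\]
Substitute these into $\Pi(\alpha wd^T)=\alpha d\sum_jw_j|w_j|/\|w\|$.

(b) The derivative of $u\mapsto\|u\|u$ has norm at most $2\|u\|$ and is $C$-Lipschitz. By the Cauchy--Schwarz inequality, the derivative of $Z\mapsto\sum_j\|Z_j\|Z_j$ has norm at most $2\|Z\|$ and is $C$-Lipschitz, independently of $n_2$. For $Z\ne0$ it follows that $\|\Pi(Z)\|\le\|Z\|$ and $\|\nabla\Pi(Z)\|\le3$, and that $\nabla\Pi$ has local Lipschitz constant $O(1/\|Z\|)$.

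We also have $\|\nabla W_0(x,\Pi(Z))\|\le K\|Z\|$. By the chain rule, the gradient of the composition is locally $CK$-Lipschitz off $\{Z=0\}$ and has norm $O(K\|Z\|)$. The composition itself is $O(K\|Z\|^2)$. Its gradient therefore exists and is zero on $\{Z=0\}$, is continuous there, and is globally $CK$-Lipschitz.
\end{proof}

\end{document}
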